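# Borda–Chamberlin–Courant Voting with Fairness Constraints That Exclude Nobody

Claude

*Autonomous unpublished manuscript*

## Abstract

Without constraints, the Chamberlin–Courant rule with Borda scores and complete rankings admits a polynomial-time approximation scheme. Celis, Huang and Vishnoi showed that group quotas make it NP-hard to approximate beyond $1-1/e$, but their instances bar almost all candidates from being elected. We ask what happens when the quotas must be met exactly and bar nobody.

Suppose that each candidate lies in at most $\Delta$ groups, that the quotas allow every group its proportional share of the candidate pool, and that the quota polytope is integral, as it always is for two attributes. We show that both the worst-case fraction of the score that survives the quotas (for large committees) and the best polynomial-time approximation ratio (unless P = NP) are
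$$\frac{\Delta+1}{2\Delta}.$$
For two attributes the answer is therefore $3/4$. Integrality is needed: for $\Delta=3$ the threshold falls to $1/2$, even if we are given a lottery over fair committees that gives all candidates the same chance.

We also study arbitrary quotas under which any $s$ candidates can serve together. For each fixed $s$, the approximation threshold is exactly $1-\frac{1}{e+s}$ when $\Delta=1$ and $1-\frac1{1+s}$ when $\Delta=2$.

## 1 Introduction

In a multiwinner election, $n$ voters rank $m$ candidates and a committee of $k$ candidates is chosen. Under the Chamberlin–Courant rule with Borda scores ($\beta$-CC) [7], each voter is represented by her favorite committee member, and the goal is to make the average rank of the representatives as good as possible. The rule is NP-hard to compute but easy to approximate. A random committee gives each voter a representative in expected position $(m+1)/(k+1)$, and this yields a PTAS [20, 24].

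Committees must often meet quotas as well. Celis, Huang and Vishnoi [6] model these by lower and upper bounds on the seats of possibly overlapping groups. Their paper reports two contrasting facts about $\beta$-CC. The PTAS disappears: with only two disjoint groups, it is NP-hard to beat the ratio $1-1/e$ [6, Appendix A]. Yet in their simulations the quotas cost $\beta$-CC nothing, up to rounding [6, Section 8].

The two settings differ in one important respect. The reduction places nearly all candidates in a group with upper quota zero, where they serve only to stretch the Borda scale. In the simulations, every candidate can win. This suggests a question: *how much of the hardness, and how much of the loss in score, remains when the quotas exclude nobody?*

We answer it for two readings of "exclude nobody". In the first, the quotas are proportional to the candidate pool. With one attribute such quotas are harmless for large committees. With a second attribute they can cost a quarter of the score, and we show that they never cost more, up to a vanishing term. In the second reading, any $s$ candidates can be elected together. Here each unit of $s$ adds exactly one to the reciprocal of the unavoidable loss.

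Section 2 describes the results. Section 4 gives the extremal examples, Section 6 the hardness results and Section 7 the algorithms.

## 2 Our Contributions

**Model.** We use the model of [6], with complete strict rankings. There are groups $P_1,\dots,P_p$, and each candidate lies in at most $\Delta$ of them. A committee $S$ of size $k$ is *fair* if $\ell_i\le|S\cap P_i|\le u_i$ for all $i$. We never violate a quota. Scores are normalized to lie in $[0,1]$.

The constraints are *proportional* if $\ell_i\le k|P_i|/m\le u_i$ for all $i$. They are *integral* if their linear relaxation has only $0/1$ vertices. They are *$s$-open* if every set of at most $s$ candidates lies in some fair committee.

| Constraints | Algorithm | NP-hard |
|---|---|---|
| Proportional and integral, $\Delta\ge2$ | $\frac{\Delta+1}{2\Delta}-\varepsilon$ (Cor. 10) | $\frac{\Delta+1}{2\Delta}+\varepsilon$ (Thm. 6) |
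| In particular, proportional with two attributes | $\frac34-\varepsilon$ | $\frac34+\varepsilon$ |
| Equal-chance lottery given, $\Delta\ge3$ | $\frac12$ (Sec. 4.1) | $\frac12+\varepsilon$ (Thm. 7) |
| $s$-open, $\Delta=1$ | $1-\frac1{e+s}-\varepsilon$, randomized (Thm. 14) | $1-\frac1{e+s}+\varepsilon$ (Thm. 8) |
| $s$-open, $\Delta=2$ | $1-\frac1{1+s}$ (Thm. 15) | $1-\frac1{1+s}+\varepsilon$ (Thm. 8) |

*Table 1: Approximation ratios for constrained $\beta$-CC. The parameters $\Delta$, $s$ and $\varepsilon>0$ are constants.*

**Results.** Our main result concerns proportional integral constraints. A deterministic polynomial-time algorithm finds a fair committee whose normalized score is at least
$$\frac{\Delta+1}{2\Delta}-O\Big(\big(\tfrac{\log k}{k}\big)^{1/4}\Big)$$
for every preference profile (Corollary 10). The constant is optimal in two senses. There are instances in which no fair committee scores more than $\frac{\Delta+1}{2\Delta}$, although an unconstrained committee scores $1$ (Theorem 3). Moreover, for $\Delta\ge 2$ it is NP-hard to exceed the constant even when a fair committee of score close to $1$ exists (Theorem 6).

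The same algorithm gives a sharper bound when there are few groups. If $p/\log k\to\infty$, the average position of a representative is at most $(1+o(1))\frac p8\cdot\frac mk$ (Theorem 9). The constant $1/8$ is tight for $p<2k$, already with two attributes.

These guarantees do not depend on seeing the ballots. There exists a single lottery over fair committees that selects each candidate with probability exactly $k/m$ and meets both bounds in expectation for every ranking.

For $s$-open constraints, the case $s=0$, $\Delta=1$ is the threshold $1-1/e$ of [6]. Requiring only that each candidate be electable raises it to $e/(e+1)\approx0.731$.

**Techniques.** The main algorithm rests on an inequality proved by comparing two independent copies of a random committee. If the committee has marginals $y$, then in any ranking the expected $y$-mass above its best member is at most $\frac12\sum_c y_c(1-y_c)$. At the uniform point this gives only the ratio $1/2$. We therefore first walk from the uniform point to a point with at most about $\Delta k$ fractional coordinates, while nearly preserving the mass of the voters' top segments. The walk is a deterministic relative of Bansal's sub-isotropic rounding [2], and it stops before any quota has to be dropped.

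For hardness, we join two elections. A small one encodes a coverage problem over perfect matchings, and a large one is an extremal example for the price of fairness.

## 3 Preliminaries

Let $C$ be the set of $m\ge2$ candidates, and let $k\ge1$. For a voter $v$ and a set $S\subseteq C$, let $A_v(S)$ be the set of candidates that $v$ ranks above every member of $S$. Thus $A_v(\emptyset)=C$. For $y\in\mathbb R^C$, write $y(T)=\sum_{c\in T}y_c$.

**Definition 1** (Constrained $\beta$-CC)**.** For nonempty $S$, let $w_v(S)=1-|A_v(S)|/(m-1)$, and let $w_v(\emptyset)=0$. Define
$$\operatorname{score}(S)=\frac1n\sum_v w_v(S),\qquad \operatorname{lag}(S)=\frac1n\sum_v|A_v(S)|.$$
The goal is to find a fair committee of maximum score. We denote this maximum by $OPT$.

The score is the $\beta$-CC score of [6] divided by $n(m-1)$, so approximation ratios are unchanged. It is monotone and submodular, and $\operatorname{score}(S)=1-\operatorname{lag}(S)/(m-1)$ for $S\neq\emptyset$. The quotas $\ell_i,u_i$ are integers, and the quota polytope is
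$$B=\{y\in[0,1]^C: y(C)=k,\ \ \ell_i\le y(P_i)\le u_i\ \text{ for all } i\}.$$

**Definition 2** (Conditions on the constraints)**.** The constraints are *proportional* if the uniform point $x=(k/m)\mathbf 1$ lies in $B$, and *integral* if every vertex of $B$ is integral. An *equal-chance lottery* is a distribution over fair committees with marginals $x$. The constraints have *two attributes* if the groups can be split into two families, each consisting of pairwise disjoint groups.

We call a class of instances *hard at $\rho$* if, for every $\varepsilon>0$, it is NP-hard to distinguish $OPT\ge1-\varepsilon$ from $OPT\le\rho+\varepsilon$ within the class. This rules out any constant ratio above $\rho$ unless P = NP, or unless NP $\subseteq$ BPP for randomized algorithms.

We use two standard facts. First, the smallest element of a uniformly random $j$-subset of $[M]$ has expectation $(M+1)/(j+1)$. Hence a uniformly random set $R$ of $s$ candidates satisfies
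$$\mathbb E\,w_v(R)\ge\frac{s}{s+1}\qquad\text{for every voter } v. \tag{1}$$
Second, by Kőnig's theorem, a $D$-regular bipartite multigraph decomposes into $D$ perfect matchings.

## 4 Discussion

### 4.1 When the Conditions Hold

Proportionality is the "proportional representative condition" of [6, Section 4.2] with no slack required. It holds for the tightest quotas, $\ell_i=\lfloor k|P_i|/m\rfloor$ and $u_i=\lceil k|P_i|/m\rceil$, and for every relaxation of them.

Integrality holds whenever the incidence matrix of $P_1,\dots,P_p,C$ is totally unimodular [22, 23]. This covers two attributes, such as region and party, and more generally two laminar families. It also covers intervals in a linear order of the candidates, such as overlapping age brackets.

Proportional integral constraints admit an equal-chance lottery, since $x$ is then a convex combination of fair committees. Any explicitly given equal-chance lottery yields a $\frac12$-approximation: by (1), some single candidate has score at least $\frac12$, and some committee in the support contains that candidate.

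Finally, if the groups partition $C$ and have feasible exact quotas, all at least $s$, then the constraints are $s$-open.

### 4.2 Price of Fairness

We give three examples, which also serve as gadgets in Section 6. A *cell* is a set of candidates who belong to the same groups. In each example the group quotas alone determine the committee size.

**Example 4.1** (Sliding windows)**.** Arrange $\Delta k$ cells in a line, each containing $t$ candidates. Every $\Delta$ consecutive cells form a group with exact quota $1$. Each candidate lies in at most $\Delta$ groups. The constraints are proportional with $k/m=1/(\Delta t)$, and they are integral because the groups are intervals. For $\Delta=2$ they have two attributes.

Comparing neighboring groups shows that cells $i$ and $i+\Delta$ receive the same number of seats. So a fair committee takes one candidate from each cell of a single residue class modulo $\Delta$.

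There are $\Delta$ voters. Voter $a$ ranks the residue classes in the cyclic order $a,a+1,\dots$. For any fair committee, the numbers of classes that the voters rank above the selected class are $0,1,\dots,\Delta-1$. Each class has $m/\Delta$ candidates, so
$$\operatorname{lag}(S)\ge\frac{\Delta-1}{2\Delta}\,m .$$

The next example forces a similar rigidity on any number $q$ of classes, using only three groups per candidate.

**Example 4.2** (Rows and diagonals)**.** Fix integers $q\ge2$ and $N,t\ge1$. There are three kinds of cells.

1. For $i\in[N]$ and $j\in[q]$, the *main cell* $(i,j)$ has $t$ candidates. It belongs to the row group $R_i$ and to the diagonal groups $G^+_{i+j}$ and $G^-_{i-j}$.
2. For each $j\in[q]$ there are $2q$ *seed cells* $X_{j,1},\dots,X_{j,2q}$, with $t$ candidates each. They are placed one apiece in the $2q$ groups $G^+_{i+j}$ and $G^-_{i-j}$ with $1-q\le i\le0$.
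3. For $j\in[q]$ and $1\le a<2q$, the *link cell* $Y_{j,a}$ has $(q-1)t$ candidates.

We add the groups $X_{j,a}\cup Y_{j,a}$ and $Y_{j,a}\cup X_{j,a+1}$, and the group $\bigcup_jX_{j,1}$. Diagonal groups have quotas $0$ and $1$. All other groups have exact quota $1$. Every candidate lies in at most three groups.

Consider a set that obeys the quotas. It meets $X_{j,1}$ for exactly one $j$, which we call its *state*. The link groups force it to meet every seed cell with index $j$ and every link cell with index other than $j$. It meets no other seed or link cell.

We claim that in each row $i$ it uses the cell $(i,j)$, and argue by induction on $i$. Let $j'\ne j$ and put $i'=i-|j-j'|$, so that $1-q\le i'<i$.

- If $j'<j$, the cell $(i,j')$ lies in $G^+_{i+j'}=G^+_{i'+j}$.
- If $j'>j$, it lies in $G^-_{i-j'}=G^-_{i'-j}$.

In both cases that group is already full, because of row $i'$ if $i'\ge1$ and because of a seed cell otherwise. This proves the claim.

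Conversely, for each state, taking one candidate from each of the cells just described obeys all quotas. Hence $k=N+2q+(q-1)(2q-1)$, and counting the candidates gives $m=qtk$.

There is an equal-chance lottery with small support. Choose the state uniformly, choose $a\in[(q-1)t]$ uniformly, and take from each occupied cell its $a$-th candidate, counting cyclically. Each candidate is selected with probability $1/(qt)$.

There are $q$ voters. Voter $a$ ranks first the main cells of states $a,a+1,\dots$ in cyclic order, and then everyone else. Every fair committee has
$$\operatorname{lag}(S)\ge\frac{q-1}{2}\,Nt=\frac{q-1}{2q}\cdot\frac Nk\cdot m .$$
This is at least $(\frac12-\varepsilon)m$ when $q$ is large in terms of $\varepsilon$ and $N$ is large in terms of $q$ and $\varepsilon$.

**Example 4.3** (One group)**.** The candidates form one group with exact quota $s\ge 0$, and are split into $M>s$ blocks of equal size. There is one voter for each of the $M!$ orders of the blocks. A set of $j\le s$ candidates meets at most $j$ blocks. On average, at least $\frac{M+1}{j+1}-1$ blocks therefore precede all its members, and its lag is at least $\big(\frac1{j+1}-\frac1M\big)m$.

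**Theorem 3** (Price of fairness)**.**

1. *For $k\ge\Delta\ge2$, there is a proportional integral instance with $OPT\le\frac{\Delta+1}{2\Delta}$ and unconstrained optimum $1$.*
2. *For every odd $p<2k$, there is a proportional instance with two attributes and $p$ groups in which every fair committee has lag at least $\frac{p+1}8\cdot\frac mk$.*
3. *For every $\varepsilon>0$, there is an instance with $\Delta=3$ and an equal-chance lottery that has $OPT\le\frac12+\varepsilon$ and unconstrained optimum $1$.*

**Proof:** Parts 1 and 3 are Examples 4.1 and 4.2. In both, there are at most $k$ voters, so an unconstrained committee can contain every voter's first choice.

For part 2, take Example 4.1 with $\Delta=2$, $t=1$ and $k_1=(p+1)/2$ seats. Add $k-k_1$ seats and $2(k-k_1)$ candidates who belong to no group and are ranked last. Then $m=2k$ and the constraints remain proportional. For every fair committee, one of the two voters prefers at least $k_1$ candidates to her representative. The lag is at least $k_1/2=\frac{p+1}{8}\cdot\frac mk$. $\Box$

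## 5 Other Related Work

The closest work is [6]. It gives a $(1-1/e)$-approximation for $\Delta=1$ and for constant $p$, and bi-criterion algorithms that may violate quotas when $\Delta\ge2$. Bredereck et al. [4] independently introduced diversity constraints and their price. They give a PTAS for $\beta$-CC when two groups receive half of the seats each. Without constraints, Skowron et al. [24] give a PTAS, and Munagala et al. [20] identify $(m+1)/(k+1)$ as the right benchmark for the average position.

With two attributes, fair committees include bipartite perfect matchings as a special case. For general monotone submodular objectives over these, Chekuri et al. [8] give an $\Omega(1/\log k)$-approximation in quasi-polynomial time and an $\Omega(k^{-\varepsilon})$-approximation in polynomial time. They prove nearly matching conditional hardness through directed paths and group Steiner trees. Constant ratios are known when quotas or cardinalities may be violated [8, 19]. For $\beta$-CC with exact proportional quotas on two attributes and unrestricted $p$, we know of no earlier guarantee beyond the immediate $1/2$ of Section 4.1.

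Dependent rounding for bipartite graphs [14] preserves degrees, but gives negative correlation only among edges at a common vertex. This is enough for a PTAS under proportional quotas with $\Delta=1$, so our contribution to that setting begins at $\Delta=2$. Concentration for arbitrary sets can be obtained by giving up exact feasibility [2, 9]. Rounding along null spaces goes back to Beck and Fiala [3], and steering a rounding process by a concave estimator appears in [16]. Lotteries with quotas and prescribed marginals are studied in survey sampling [11] and in sortition [10].

## 6 Hardness Results

We first need a coverage problem over perfect matchings that has perfect completeness and arbitrarily small soundness. Inapproximability for such problems is due to Chekuri et al. [8]. We include a short proof of the gap version that we use. It combines the set gadget of Lund and Yannakakis [18] with recursion in the style of Halperin and Krauthgamer [15].

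**Lemma 4** (Covering by a perfect matching)**.** *Fix $\varepsilon>0$ and a positive integer $d$. The input is a $D$-regular bipartite multigraph $G$ with $d\mid D$, in which each edge covers a subset of a universe $\Omega$. It is NP-hard to distinguish the following cases.*

1. *YES: some perfect matching covers $\Omega$.*
2. *NO: every perfect matching covers at most $\varepsilon|\Omega|$ elements.*

**Proof:** A Label Cover instance consists of a bipartite graph $(V_1\cup V_2,F)$, alphabets $\Sigma_1,\Sigma_2$, and maps $\pi_f:\Sigma_1\to\Sigma_2$ for $f\in F$. A labeling $\sigma$ satisfies $f=(a,b)$ if $\pi_f(\sigma_a)=\sigma_b$. For alphabets of some constant size, it is NP-hard to distinguish satisfiable instances from those in which at most half of the edges can be satisfied [1, 21].

We build acyclic digraphs $I_h$, each with a source and a sink, whose arcs cover subsets of a universe $\Omega_h$. The digraph $I_0$ is one arc covering a one-element universe.

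To form $I_{h+1}$, take a copy of $I_h$ for every vertex $a\in V_1\cup V_2$ and every label $\tau$ of $a$. Connect the copies of each vertex in parallel, and connect the resulting graphs in series. Put $\Omega_{h+1}=F\times2^{\Sigma_2}\times\Omega_h\times\Omega_h$. An arc in the copy $(a,\tau)$ covers $(f,Z,\omega_1,\omega_2)$ in either of two cases:

- $a$ is the $V_1$-endpoint of $f$, $\pi_f(\tau)\in Z$, and the arc covers $\omega_1$ in $I_h$;
- $a$ is the $V_2$-endpoint of $f$, $\tau\notin Z$, and the arc covers $\omega_2$ in $I_h$.

A source–sink path in $I_{h+1}$ chooses a labeling $\sigma$ and, for each vertex $a$, a path in $I_h$. Suppose the latter covers a fraction $\alpha_a$ of $\Omega_h$. Among the elements with first coordinate $f=(a,b)$, the covered fraction is exactly
$$\frac{\alpha_a+\alpha_b}{2}-\mathbf 1[\pi_f(\sigma_a)\ne\sigma_b]\cdot\frac{\alpha_a\alpha_b}{4}.$$
This expression is nondecreasing in $\alpha_a,\alpha_b\in[0,1]$.

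Let $\mu_h$ be the largest fraction of $\Omega_h$ covered by a source–sink path. If the Label Cover instance is satisfiable, then $\mu_h=1$ for all $h$. In the other case $\mu_{h+1}\le\mu_h-\mu_h^2/8$. Then $1/\mu_{h+1}\ge1/\mu_h+1/8$, and so $\mu_h\le8/(h+8)$. Take the constant $h=\lceil8/\varepsilon\rceil$, for which $I_h$ and $\Omega_h$ have polynomial size.

Next we pass from paths to matchings. Create a left vertex $a^+$ for each non-sink vertex $a$ of $I_h$, and a right vertex $a^-$ for each non-source vertex. An arc $(a,b)$ becomes an edge $a^+b^-$ covering the same set. Each internal vertex $a$ also gives an edge $a^+a^-$ that covers nothing. Since $I_h$ is acyclic, perfect matchings correspond exactly to source–sink paths.

Finally, for each edge that lies in some perfect matching, compute one such matching. Let $G$ be the multiset union of $d$ copies of each of these matchings. Then $G$ is regular, its degree is divisible by $d$, and it has the same perfect matchings up to parallel copies. $\Box$

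Let $G$ be as in Lemma 4, and let $1\le r\le D$. Let $H$ be a feasible instance with candidate set $W$ whose group quotas determine its committee size (which may be zero). We define an instance $G\oplus_rH$.

- The candidates are $E(G)\cup W$.
- The groups are those of $H$, together with one group for each vertex of $G$. A vertex group consists of the incident edges and has exact quota $r$.
- The committee size is the one forced by these quotas.
- There is a voter for every pair of an element $\omega\in\Omega$ and a voter $v$ of $H$. She ranks first the edges that cover $\omega$, then $W$ in the order of $v$, and then the other edges.

A fair committee is the union of an $r$-regular spanning subgraph of $G$ and a fair committee of $H$.

**Lemma 5** (Composition)**.** *Suppose that $|E(G)|\le\varepsilon|W|$, and that every fair committee of $H$ has lag at least $\delta|W|$ in $H$, where $0\le\delta\le1$. Then $G\oplus_rH$ has $OPT\ge1-\varepsilon$ in the YES case, and $OPT\le1-\delta+(r+1)\varepsilon$ in the NO case.*

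**Proof:** In the YES case, extend the covering matching by $r-1$ further disjoint perfect matchings, and add any fair committee of $H$. The lag is at most $|E(G)|\le\varepsilon(m-1)$.

In the NO case, the selected edges form $r$ perfect matchings. They leave at least a $1-r\varepsilon$ fraction of $\Omega$ uncovered. For each uncovered $\omega$, the voters $(\omega,v)$ have average lag at least $\delta|W|$. Since $m\le(1+\varepsilon)|W|$, the score is at most $1-\delta\frac{1-r\varepsilon}{1+\varepsilon}\le1-\delta+(r+1)\varepsilon$. $\Box$

**Theorem 6** (Hardness for proportional integral constraints)**.** *For each fixed $\Delta\ge2$, proportional integral instances are hard at $\frac{\Delta+1}{2\Delta}$. For $\Delta=2$ this holds with two attributes.*

**Proof:** Take $G$ with $\Delta\mid D$. Let $H$ be Example 4.1 with $t=D/\Delta$ and with enough seats that $|E(G)|\le\varepsilon|W|$. In both parts of $G\oplus_1H$, the ratio of seats to candidates is $1/D$, and every group has $D$ candidates and quota $1$. So the constraints are proportional.

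The group constraints imply the cardinality constraint. Their matrix is block diagonal, with one bipartite incidence block and one interval block, and so it is totally unimodular. Hence $B$ is integral. For $\Delta=2$, both parts have two attributes, and so does their union. Now apply Lemma 5 with $\delta=\frac{\Delta-1}{2\Delta}$. $\Box$

**Theorem 7** (Hardness without integrality)**.** *Instances with $\Delta=3$ are hard at $\frac12$, even when an equal-chance lottery is listed in the input.*

**Proof:** Choose the constant $q$ large in terms of $\varepsilon$, and take $G$ with $q\mid D$. Let $H$ be Example 4.2 with $t=D/q$. Choose $N$ so large that $\delta=\frac12-\varepsilon$ is valid and $|E(G)|\le\varepsilon|W|$.

Decompose $G$ into $D$ perfect matchings. Pick one uniformly at random and combine it with the lottery of Example 4.2. Every candidate of $G\oplus_1H$ is then selected with probability $1/D$, and the support has polynomial size. Apply Lemma 5. $\Box$

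**Theorem 8** (Hardness for $s$-open constraints)**.** *Fix $s\ge0$.*

1. *The $s$-open instances with two attributes are hard at $1-\frac1{1+s}$.*
2. *The $s$-open instances with $\Delta=1$ and $p=2$ are hard at $1-\frac1{e+s}$.*

**Proof:** Let $\varepsilon>0$ be small and let $M=\lceil(s+1)/\varepsilon\rceil$.

For part 1, put $r=\max\{s,1\}$ and take $G$ with $r\mid D$. Let $H$ be Example 4.3, with blocks so large that $|E(G)|\le\varepsilon|W|$. Any $s$ edges lie in the union of $r$ matchings of a decomposition of $G$, and any $s$ members of $W$ form a fair committee of $H$. Hence $G\oplus_rH$ is $s$-open. Apply Lemma 5 with $\delta=\frac1{s+1}-\frac1M$.

For part 2 we use Feige's theorem [13]. Given a set system and an integer $k_0$, it is NP-hard to distinguish whether some $k_0$ sets cover the universe or any $k_0$ sets cover at most a $1-1/e+\varepsilon$ fraction of it. We may assume $k_0\ge s$, since other instances can be solved by enumeration.

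The group $P_1$ has one candidate for each set, and exact quota $k_0$. The group $P_2$ consists of $s$ *favorites* and a set $W$ of *fillers*, and has exact quota $s$. The fillers form $M$ equal blocks, chosen so large that $|P_1|+s\le\varepsilon|W|$. With $k=k_0+s$, the constraints are $s$-open.

Fix a rational $\theta\in[e,e+\varepsilon]$. Each voter has some *targets*.

- For each favorite, a $1/(\theta+s)$ fraction of the voters have that favorite as their only target.
- The remaining $\theta/(\theta+s)$ fraction is spread evenly over the elements of the universe. The targets of such a voter are the sets containing her element.

A voter ranks her targets first, then the blocks of fillers, and then everyone else. Within each type of voter, all $M!$ orders of the blocks occur equally often. This requires only polynomially many voters.

If a cover exists, electing it together with all favorites gives score at least $1-\varepsilon$.

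Otherwise, consider a fair committee with $j\le s$ fillers. It omits $j$ favorites. The fraction of voters with no elected target is therefore at least
$$\frac{j+\theta(1/e-\varepsilon)}{\theta+s}\ge\frac{j+1-\theta\varepsilon}{\theta+s}.$$
By Example 4.3, these voters have average lag at least $\big(\frac1{j+1}-\frac1M\big)|W|\ge\frac{1-\varepsilon}{j+1}|W|$. The overall lag is thus at least $(1-\theta\varepsilon)(1-\varepsilon)|W|/(\theta+s)$, whatever the value of $j$. Since $m\le(1+\varepsilon)|W|$, the score is at most $1-\frac1{e+s}+O(\varepsilon)$. $\Box$

## 7 Algorithmic Results

### 7.1 The Case of Proportional Integral Constraints

Throughout this subsection, $\Delta,p\ge1$ and $\lambda=1+\lceil\log_2k\rceil$.

**Theorem 9** (Lag under proportional integral constraints)**.** *There is an absolute constant $c_0$ such that the following holds. Suppose that the constraints are proportional and integral, and let*
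$$\Gamma=\min\Big\{\frac{\Delta-1}{2\Delta}\,k+c_0k^{3/4}\lambda^{1/4},\ \ \frac p8+c_0\big(p^{3/4}\lambda^{1/4}+\lambda\big)\Big\}.$$

1. *A deterministic polynomial-time algorithm finds a fair committee $S$ with $\operatorname{lag}(S)\le\Gamma m/k$.*
2. *There exists an equal-chance lottery, depending only on the constraints, such that $\mathbb E|A_v(S)|\le\Gamma m/k$ for every ranking $v$.*

**Corollary 10** (Approximation ratio)**.** *Under the same assumptions, the algorithm achieves score at least $\frac{\Delta+1}{2\Delta}-O((\lambda/k)^{1/4})$. For every fixed $\varepsilon>0$, there is a deterministic polynomial-time $\big(\frac{\Delta+1}{2\Delta}-\varepsilon\big)$-approximation algorithm.*

**Proof:** The score is at least $1-\frac\Gamma k\cdot\frac m{m-1}$, and $\frac m{m-1}\le1+\frac2k$. This gives the first claim. Since $OPT\le1$, the second follows when $k$ exceeds a constant depending on $\varepsilon$. For smaller $k$, enumerate all committees. $\Box$

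The proof of Theorem 9 uses three lemmas. For $y\in B$, put
$$V(y)=\sum_{c\in C}y_c(1-y_c).$$

**Lemma 11** (Two copies)**.** *Let $S$ be a random set of exactly $k$ candidates with marginals $y$. For every ranking $v$,*
$$\mathbb E\,y(A_v(S))\le\tfrac12V(y).$$

**Proof:** Let $S'$ be an independent copy of $S$. By independence and symmetry,
$$2\,\mathbb E\,y(A_v(S))=\mathbb E\big[\,|S'\cap A_v(S)|+|S\cap A_v(S')|\,\big].$$
The first set on the right is nonempty only if $v$ prefers the best member of $S'$ to the best member of $S$. The second is nonempty only in the opposite case. So at most one of them is nonempty.

The two sets are contained in $S'\setminus S$ and $S\setminus S'$ respectively, and these differences have equal size. The right side is therefore at most $\mathbb E|S'\setminus S|=V(y)$. $\Box$

We now identify points at which $V$ is small. Let $\operatorname{Fr}(y)=\{c:0<y_c<1\}$, and call a group *tight* if $y(P_i)\in\{\ell_i,u_i\}$. Define
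$$L(y)=\{z\in\mathbb R^C:\ \operatorname{supp}z\subseteq\operatorname{Fr}(y),\ z(C)=0,\ z(P_i)=0\text{ for all tight }P_i\}.$$
For $0<\eta\le\frac12$, call $y$ *$\eta$-rigid* if $\dim L(y)\le\eta|\operatorname{Fr}(y)|$.

**Lemma 12** (Rigid points have small variance)**.** *If $y\in B$ is $\eta$-rigid, then*
$$V(y)\le\min\Big\{k\Big(1-\frac1\Delta+\eta\Big)+1,\ \ \frac{p+1}{4(1-\eta)}\Big\}.$$

**Proof:** Let $\nu=|\operatorname{Fr}(y)|$, which we may assume is positive, and let $\kappa=y(\operatorname{Fr}(y))\le k$. Let $t$ be the number of tight groups that meet $\operatorname{Fr}(y)$. For each such group, $y(P_i\cap\operatorname{Fr}(y))$ is a positive integer. Summing over these groups gives $t\le\Delta\kappa$. Since $\nu-t-1\le\dim L(y)\le\eta\nu$, we have
$$(1-\eta)\nu\le\min\{p,\Delta\kappa\}+1 .$$
The second bound now follows from $V(y)\le\nu/4$. For the first, the Cauchy–Schwarz inequality gives
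$$V(y)\le\kappa-\frac{\kappa^2}{\nu}\le\kappa-(1-\eta)\frac{\kappa^2}{\Delta\kappa+1}\le\kappa-(1-\eta)\Big(\frac\kappa\Delta-\frac1{\Delta^2}\Big)\le k\Big(1-\frac1\Delta+\eta\Big)+1.\quad\Box$$

The next lemma reaches a rigid point without moving far, as measured by any prescribed quadratic form.

**Lemma 13** (Reaching a rigid point)**.** *Let $x\in B$ and $\eta\in(0,\frac12]$ be rational, and let $Q$ be a rational positive semidefinite matrix with positive diagonal. There is a random $\eta$-rigid point $y\in B$, with finite support, such that $\mathbb Ey=x$ and*
$$\mathbb E\,(y-x)^\top Q(y-x)\le\frac1\eta\sum_cQ_{cc}x_c .$$
*A single $\eta$-rigid point of $B$ satisfying this inequality can be found in deterministic polynomial time.*

**Proof:** Let $\Lambda$ be the diagonal part of $Q$, and define
$$\Psi(y)=(y-x)^\top Q(y-x)+\frac1\eta\sum_cQ_{cc}\,y_c(1-y_c).$$
Start at $y=x$. Suppose that the current point is not $\eta$-rigid. Then $d=\dim L(y)>\eta\nu$, where $\nu=|\operatorname{Fr}(y)|$.

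Let $z_1,\dots,z_d$ be a basis of $L(y)$ that is orthogonal with respect to the inner product $z^\top\Lambda z'$. The vectors $\Lambda^{1/2}z_i$ are orthogonal and supported on $\operatorname{Fr}(y)$. The principal submatrix of $\Lambda^{-1/2}Q\Lambda^{-1/2}$ on $\operatorname{Fr}(y)$ is positive semidefinite and has trace $\nu$. Hence
$$\sum_{i=1}^d\frac{z_i^\top Qz_i}{z_i^\top\Lambda z_i}\le\nu .$$
Some basis vector $z$ therefore satisfies $z^\top Qz\le z^\top\Lambda z/\eta$. This says that $\Psi$ is concave on the line $y+\mathbb Rz$.

Every constraint of $B$ that is tight at $y$ is constant along this line. So the line meets $B$ in a segment with $y$ in its interior. Move to a random endpoint of the segment, with probabilities chosen so that the mean is $y$. By concavity, $\Psi$ does not increase in expectation.

At either endpoint, the old tight constraints remain tight, and a constraint that is not constant along $z$ becomes tight. Thus $\dim L$ decreases, and the process stops at an $\eta$-rigid point within $m$ steps. At that point,
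$$\mathbb E\,(y-x)^\top Q(y-x)\le\mathbb E\,\Psi(y)\le\Psi(x)\le\frac1\eta\sum_cQ_{cc}x_c .$$

For the deterministic version, always move to the endpoint with the smaller value of $\Psi$. The vector $z$ is computed by Gaussian elimination and Gram–Schmidt from $Q$ and the list of tight constraints alone. It can therefore be scaled to an integer vector whose bit length is polynomial in the input size. A step that ends on a constraint with coefficient vector $a\in\{0,1\}^C$ multiplies a common denominator of the coordinates of $y$ by $|a^\top z|$. So all numbers keep polynomial bit length. $\Box$

Let $T_{v,j}$ be the set of the top $j$ candidates of voter $v$, and let $J=\{j\in[m]:j\ge m/k\}$.

**Algorithm RigidPoint**

1. Set $x=(k/m)\mathbf 1$ and
$$Q=\frac1n\sum_v\sum_{j\in J}\Big(\frac m{jk}\Big)^2\,\mathbf 1_{T_{v,j}}\mathbf 1_{T_{v,j}}^\top .$$
2. Compute an $\eta$-rigid point $y\in B$ by Lemma 13.
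3. Write $y$ as a convex combination of at most $m+1$ vertices of $B$.
4. Output the committee of highest score among these vertices.

**Proof** [of Theorem 9]**:** Proportionality gives $x\in B$. The diagonal of $Q$ is positive because $m\in J$. Step 3 takes polynomial time by the algorithmic form of Carathéodory's theorem [22], and integrality makes each vertex a fair committee.

Since $x(T_{v,j})=jk/m$, we have
$$\sum_cQ_{cc}x_c=\sum_{j\in J}\frac m{jk}\le\frac mk(1+\ln k)\le\frac mk\,\lambda .$$
Call $j\in J$ *bad for $v$* if $y(T_{v,j})<(1-\eta)jk/m$, and let $b_v$ be the number of such $j$. Each bad pair $(v,j)$ contributes at least $\eta^2/n$ to $(y-x)^\top Q(y-x)$. Lemma 13 therefore gives
$$\frac1n\sum_vb_v\le\frac mk\cdot\frac\lambda{\eta^3}. \tag{2}$$

Draw $S$ from the convex combination in Step 3, and fix a voter $v$. Each $j$ with $1\le j\le|A_v(S)|$ satisfies $T_{v,j}\subseteq A_v(S)$. So for each such $j$, at least one of the following holds:

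- $j<m/k$;
- $j$ is bad for $v$;
- $(1-\eta)jk/m\le y(T_{v,j})\le y(A_v(S))$.

Counting the indices of each kind,
$$|A_v(S)|\le\frac mk+b_v+\frac mk\cdot\frac{y(A_v(S))}{1-\eta}.$$
Average over the voters, and apply Lemma 11 and (2). This gives
$$\mathbb E\operatorname{lag}(S)\le\frac mk\Big(\frac{V(y)}{2(1-\eta)}+1+\frac\lambda{\eta^3}\Big). \tag{3}$$
By Lemma 12 and $\eta\le\frac12$, the expression in parentheses is at most both
$$\frac{\Delta-1}{2\Delta}\,k+O\Big(\eta k+\frac\lambda{\eta^3}\Big)\qquad\text{and}\qquad\frac p8+O\Big(\eta p+\frac\lambda{\eta^3}\Big).$$

For $r\in\{k,p\}$, let $\eta$ be the largest power of two that is at most $\min\{\frac12,(\lambda/r)^{1/4}\}$. Then $\eta r+\lambda/\eta^3=O(r^{3/4}\lambda^{1/4}+\lambda)$. As $\lambda\le k$, the two choices of $r$ give the two terms of $\Gamma$, and we use the choice that gives the smaller term. The committee output in Step 4 has lag at most the expectation in (3). This proves part 1.

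For part 2, use the random point of Lemma 13 in Step 2, and then draw $S$ as above. Since $\mathbb Ey=x$, this is an equal-chance lottery. Inequality (2) holds in expectation, and Lemma 12 holds for every outcome $y$. Hence $\mathbb E\operatorname{lag}(S)\le\Gamma m/k$.

We have shown that for every rational distribution over rankings, some equal-chance lottery has expected lag at most $\Gamma m/k$. By continuity the same holds for every distribution. The equal-chance lotteries form a polytope, and the expected lag is bilinear in the lottery and the distribution over rankings. The minimax theorem now gives one lottery that satisfies the bound for all rankings. $\Box$

### 7.2 The Case of $s$-Open Constraints

Here the quotas need not be proportional or integral.

**Theorem 14** (Algorithm for $\Delta=1$)**.** *Fix $s\ge0$ and $0<\varepsilon\le1$. For $s$-open instances with $\Delta=1$, a randomized polynomial-time algorithm outputs a fair committee with expected score at least $\big(1-\frac1{e+s}-\varepsilon\big)OPT$.*

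The algorithm is partial enumeration, as in [17], followed by continuous greedy. The analysis balances two guesses: the most popular members of an optimal committee, and a random set of $s$ candidates.

**Proof:** When $\Delta=1$, the fair committees are the bases of a matroid [4, 12]. Let $h=\lceil2(s+1)/\varepsilon\rceil$. For every independent set $X$ with $|X|\le h$, contract $X$ and run the $(1-1/e)$-approximation algorithm of [5] on the function $\operatorname{score}(X\cup\cdot)-\operatorname{score}(X)$. This gives a fair committee $S_X\supseteq X$ with
$$\mathbb E\operatorname{score}(S_X)\ge\frac1e\operatorname{score}(X)+\Big(1-\frac1e\Big)\max_{S\supseteq X\text{ fair}}\operatorname{score}(S). \tag{4}$$
Output the best $S_X$. This is optimal if $k\le h$, and for $s=0$ the choice $X=\emptyset$ suffices. So assume that $k>h$ and $s\ge1$.

Let $O$ be an optimal committee, and assign each voter to her favorite member of $O$. Let $O_1$ consist of the $h$ members with the most voters. Every other member has at most $n/h$ voters. Write $OPT=a+b$, where $a$ is the contribution of the voters assigned to $O_1$ and $b$ is the contribution of the rest.

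First take $X=O_1$. Since $\operatorname{score}(O_1)\ge a$, the right side of (4) is at least
$$OPT-\frac be. \tag{5}$$

Next take $X=R$, a uniformly random set of $s$ candidates. It is independent because the constraints are $s$-open. By matroid augmentation, $R$ extends to a fair committee $O_R\subseteq R\cup O$, which omits at most $s$ members of $O$.

In $O_R$, each voter assigned to $O_1$ receives at least $w_v(R)$. Each other voter receives at least $w_v(O)$, except for at most $sn/h$ of them. By (1), $\mathbb Ew_v(R)\ge\frac s{s+1}w_v(O)$. Hence
$$\mathbb E\operatorname{score}(R)\ge\frac s{s+1}(a+b),\qquad\mathbb E\operatorname{score}(O_R)\ge\frac s{s+1}\,a+b-\frac sh .$$
So for some $R$, the right side of (4) is at least
$$OPT-\frac{a+b/e}{s+1}-\frac sh. \tag{6}$$

Combine (5) and (6) with weights $\frac{e-1}{e+s}$ and $\frac{s+1}{e+s}$. The expected score of the output is at least
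$$OPT-\frac{(e-1)b/e+a+b/e}{e+s}-\frac sh=\Big(1-\frac1{e+s}\Big)OPT-\frac sh .$$
Finally, $OPT\ge\frac12$ by (1), and so $s/h\le\varepsilon\,OPT$. $\Box$

For $\Delta=2$, Theorem 8 shows that the simplest algorithm is already optimal.

**Theorem 15** (Algorithm for $\Delta=2$)**.** *Fix $s\ge0$. For $s$-open instances with $\Delta=2$, a fair committee of score at least $1-\frac1{1+s}$ can be found in deterministic polynomial time.*

**Proof:** Enumerate all sets of $s$ candidates, and let $R$ be one of highest score. By (1), $\operatorname{score}(R)\ge s/(s+1)$. For $\Delta=2$, a linear function can be maximized over fair committees in polynomial time by $b$-matching [6, Appendix C]. Maximize $|S\cap R|$. Since the constraints are $s$-open, the resulting committee contains $R$. $\Box$

## 8 Conclusion

We determined the approximability of $\beta$-CC under several kinds of exact quotas that exclude nobody. Under proportional integral constraints, the approximation threshold and the worst-case fraction of the score retained by large committees are both $(\Delta+1)/(2\Delta)$. Under $s$-open constraints the thresholds are $1-1/(e+s)$ for $\Delta=1$ and $1-1/(1+s)$ for $\Delta=2$.

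Two questions remain open. If $\Delta=2$ and an equal-chance lottery is given, but $B$ is not integral, our results only place the threshold between $1/2$ and $3/4$. Also, we prove that the lottery in part 2 of Theorem 9 exists, but we do not give an efficient way to sample it.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
2. N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019. arXiv:1811.01597.
3. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
4. R. Bredereck, P. Faliszewski, A. Igarashi, M. Lackner and P. Skowron. Multiwinner elections with diversity constraints. *AAAI*, 2018. arXiv:1711.06527.
5. G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
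6. L. E. Celis, L. Huang and N. K. Vishnoi. Multiwinner voting with fairness constraints. *IJCAI*, 2018. Section numbers refer to arXiv:1710.10057.
7. J. R. Chamberlin and P. N. Courant. Representative deliberations and representative decisions: proportional representation and the Borda rule. *Amer. Polit. Sci. Rev.*, 1983.
8. C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.
9. C. Chekuri, J. Vondrák and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. *SODA*, 2011.
10. G. de Azevedo and P. Gölz. Maximally random sortition. arXiv:2604.02712, 2026.
11. J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
12. M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos and J. Tarnawski. Fairness in streaming submodular maximization: algorithms and hardness. *NeurIPS*, 2020.
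13. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
14. R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *J. ACM*, 2006.
15. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
16. N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *SODA*, 2014.
17. S. Khuller, A. Moss and J. Naor. The budgeted maximum coverage problem. *Inform. Process. Lett.*, 1999.
18. C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.
19. S. Mahabadi, S. Sarkar and J. Tarnawski. Improved algorithms for fair matroid submodular maximization. arXiv:2601.09860, 2026.
20. K. Munagala, Z. Shen and K. Wang. Optimal algorithms for multiwinner elections and the Chamberlin–Courant rule. *EC*, 2021. arXiv:2106.00091.
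21. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
22. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
23. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
24. P. Skowron, P. Faliszewski and A. Slinko. Achieving fully proportional representation: approximability results. *Artif. Intell.*, 2015.
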